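# Remainder Tree-Field Integrators: From Cordial Functions to Optimal Multiplicative Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2024) proved that a field on an $N$-vertex weighted tree can be integrated against any $d$-cordial function of the distance in time $O(N\log^{d+1}N)$. We remove the extra logarithm for every function that they show to be cordial, and for further classes. For rational functions and arbitrary real weights, the cost of **exact** integration falls from $O(N\log^{3+\epsilon}N)$ to $O(N\log^2N)$, preprocessing included. The algorithm uses $O(N\log N)$ nonscalar multiplications and divisions. We prove this **optimal** on every tree, for every non-polynomial rational function. We also prove that the extra logarithm is unavoidable, already on paths, when cordiality is used only as a black box.

## 1 Introduction

Many algorithms on graphs spend most of their time applying a dense kernel matrix to vectors. When the kernel depends only on distance in a tree, the matrix has a linear-size description and need not be written down.

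Let $\mathcal T$ be a tree with $N\ge2$ vertices and positive real edge weights. Its *$f$-distance matrix* is $\mathbf M_f=[f(\mathrm{dist}(u,v))]_{u,v}$. The *$f$-integration* of a field $\mathbf X$ is the computation of

$$(\mathbf M_f\mathbf X)[u]=\sum_{v}f(\mathrm{dist}(u,v))\,\mathbf X[v]\qquad\text{for all }u.\tag{1}$$

We take $\mathbf X$ scalar, since tensor fields are handled one coordinate at a time. Rational $f$ occur in several uses of (1):

1. **Interpolation on meshes** uses $f(x)=1/(1+\lambda x^2)$ [1].
2. **Learned graph metrics and attention masks** use rational functions with trainable coefficients [1].
3. **Harmonic centrality and inverse geodesic length** use $f(x)=1/x$, with the term $v=u$ omitted [4, 5].

Following [1], call $f$ *$d$-cordial* if every $a\times b$ matrix $[f(x_i+y_j)]$ can be applied to a vector in time $O((a+b)\log^d(a+b))$. The main result of [1] (Lemma 3.3 there) is that their Fast Tree-Field Integrator (FTFI) then computes (1) in time $O(N\log^{d+1}N)$. Our contributions concern this additional logarithm:

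1. We give a deterministic exact algorithm that avoids it for all functions shown to be cordial in [1] (Theorem 3.4).
2. We prove that the nonscalar complexity of (1) is $\Theta(N\log N)$ for every tree and every non-polynomial rational $f$ (Theorem 4.1).
3. We show that our algorithm covers **every** smooth function whose cordiality is achieved by arithmetic and comparisons. For these, the exponent $d+1$ becomes $0$ if $d=0$, and $2$ otherwise (Corollary 4.2).
4. We prove that $d+1$ is the optimal exponent for black-box reductions (Theorem 4.4).

| Function $f$ | FTFI [1] | This paper |
|---|---|---|
| rational | $O(N\log^{3+\epsilon}N)$ | $O(N\log^2N)$ |
| $e^{\lambda x}/(x+c)$ | $O(N\log^3N)$ | $O(N\log^2N)$ |
| rational in $e^{\mu x}$ (sigmoid, $\tanh$) | not treated | $O(N\log^2N)$ |
| polynomial, exponential, $\sin$, $\cos$ | $O(N\log N)$ | $O(N)$, by the method of [2] |

**Model.** We count exact operations on complex numbers. Index operations have unit cost, as do evaluations of $\exp$ when $f$ involves it. Hidden constants may depend on $f$. The *nonscalar* cost counts only multiplications and divisions, with linear combinations by input-independent constants free.

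Let $\mathrm{Mul}(n)$ bound the cost of multiplying polynomials of degree at most $n$. As usual, $\mathrm{Mul}(n)/n$ is nondecreasing and $\mathrm{Mul}(2n)=O(\mathrm{Mul}(n))$. The FFT gives $\mathrm{Mul}(n)=O(n\log n)$, with nonscalar cost $O(n)$. For rational $f$, FTFI costs $O(\mathrm{Mul}(N)\log^2N)$ and our algorithm costs $O(\mathrm{Mul}(N)\log N)$. The gain is thus one factor $\log N$; the $\epsilon$ in the table only reflects the multiplication routine used in [1].

## 2 Related work

Choromanski et al. [2] integrate exponential kernels on trees in linear time, and arbitrary kernels on unweighted trees in time $O(N\log^2N)$. Gaspers and Lau [4] obtain the latter bound for the distance distribution of an unweighted tree. Roy et al. [3] recently gave sharper bounds for particular families of unweighted trees. These methods for arbitrary kernels encode distances as exponents, so they do not apply to real weights.

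For real weights, the closest results are [1] and the earlier work of Cabello [5]. Cabello combines separators with batched evaluation of rational functions, and computes the inverse geodesic length of a weighted tree in time $O(N\log^3N\log\log N)$. Both papers run a complete multipoint evaluation at each separator. We know of no earlier bound of the form $O(\mathrm{Mul}(N)\log N)$ for this problem.

A recent preprint [15] gives a discrete Fourier transform with $O(n\log^{1-\delta}n)$ operations, for $\delta=10^{-13}$. Our proofs do not use it. Granting it, our bound becomes $O(N\log^{2-\delta}N)$ and that of FTFI becomes $O(N\log^{3-\delta}N)$.

**Origins of the techniques.** Our cluster hierarchy is a static form of topology trees and top trees [6, 7]. The two passes over it follow the pattern of the fast multipole method [8]. Reduction along a hierarchy of moduli is the remainder tree [9], and adding a sibling's data during the descent is the accumulating remainder tree of Costa, Gerbicz and Harvey [10]. Our step is to make one hierarchy serve as both separator tree and remainder tree, by translating unreduced fractions between cluster boundaries.

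Theorem 4.1 applies Strassen's degree bound [13]. The last step of Theorem 4.4 is a sampling argument of the kind used for depth-two circuits [14].

## 3 Remainder Tree-Field Integrators (RTFI)

We first describe the decomposition of the tree (Sec. 3.1), and then the polynomials that are passed along it (Sec. 3.2).

### 3.1 PortTrees: preliminaries

Replace each vertex of degree $k\ge4$ by a path of $k$ copies joined by edges of weight zero. Attach one original edge to each copy, and identify one copy with the original vertex. Call the original vertices *terminals*. The new tree has fewer than $2N$ vertices, maximum degree at most three, and the same distances between terminals.

A *cluster* is a connected vertex set $C$, and $C^*$ is its set of terminals. A *port* of $C$ is an edge $e$ with exactly one end in $C$, called its *inner end*. Let $\mathrm{Far}(C,e)$ be the set of terminals separated from $C$ by deleting $e$. As $e$ ranges over the ports, these sets partition the terminals outside $C$.

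A *PortTree* is a rooted binary tree of clusters. Its root is the whole vertex set and its leaves are single vertices. The two children of a cluster are obtained by deleting one edge inside it, the *cut edge*.

**Lemma 3.1 (Splitting).** *A PortTree of depth $O(\log N)$, in which every cluster has at most four ports, can be built in time $O(N\log N)$.*

The proof is in Appendix A.1.

**Size of the structure.** Clusters at the same depth are disjoint, so

$$\sum_C|C|=O(N\log N).\tag{2}$$

For each $C$ we store the mutual distances among the inner ends of its ports and the two ends of its cut edge. A constant number of traversals of $C$ finds them.

### 3.2 Integrating with PortTrees

**Definition 3.2 (quasi-rational functions).** A function is *quasi-rational* if it is a finite sum of terms

$$x^je^{\lambda x}\,\frac{P(z(x))}{Q(z(x))},\qquad z(x)=x\ \text{ or }\ z(x)=e^{\mu x},\tag{3}$$

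where $j\ge0$ is an integer, $\lambda,\mu\in\mathbb C$ and $P,Q\in\mathbb C[t]$. All parameters, including the choice of $z$, may differ between terms.

By linearity it suffices to treat one term. Put $r=\max(1,\deg P,\deg Q)$. Let $\ell_s(t)=t+s$ if $z(x)=x$, and $\ell_s(t)=e^{\mu s}t$ otherwise. In both cases

$$z(x+s)=\ell_s(z(x)),\qquad \ell_{-s}=\ell_s^{-1}.$$

To absorb the factor $x^j$, work in $\mathbb A=\mathbb C[\eta]/(\eta^{j+1})$ and set

$$\chi(x)=e^{\lambda x}\sum_{i=0}^{j}\frac{(\eta x)^i}{i!},\qquad \kappa(x)=\chi(x)\frac{P(z(x))}{Q(z(x))}.$$

Then $\chi(x+s)=\chi(x)\chi(s)$, and (3) is $j!$ times the coefficient of $\eta^j$ in $\kappa(x)$. So it is enough to integrate against $\kappa$.

#### 3.2.1 Summaries

A *summary* is a pair $S=(U,V)\in\mathbb A[t]\times\mathbb C[t]$. Its *value* at a real number $x$ is defined when $V(z(x))\ne0$, and equals

$$S[x]=\chi(x)\,\frac{U(z(x))}{V(z(x))}.$$

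For $s\in\mathbb R$ and monic $Z\in\mathbb C[t]$, define

$$\begin{aligned}
(U,V)\oplus(U',V')&=(UV'+U'V,\ VV'),\\
\sigma_s(U,V)&=(\chi(s)\cdot U\circ\ell_s,\ V\circ\ell_s),\\
(U,V)\bmod Z&=(U\bmod Z,\ V\bmod Z).
\end{aligned}$$

The last operation reduces numerator and denominator separately. We never invert $V$ modulo $Z$, because doing so by the fast Euclidean algorithm would bring back the logarithm we want to save.

**Lemma 3.3 (operations on summaries).** *In each identity below, the left side is defined whenever the right side is.*

- (a) $(S\oplus S')[x]=S[x]+S'[x]$.
- (b) $(\sigma_sS)[x]=S[x+s]$.
- (c) $(S\bmod Z)[x]=S[x]$, *provided $Z(z(x))=0$.*

*For degrees at most $n$, each operation takes time $O(\mathrm{Mul}(n))$. With the FFT, each has nonscalar cost $O(n)$.*

*Proof.* Part (a) is addition of fractions. Part (b) follows from the addition laws for $z$ and $\chi$. Part (c) holds because a polynomial and its remainder agree at every root of $Z$.

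An element of $\mathbb A[t]$ consists of $j+1=O(1)$ complex polynomials, so $\oplus$ needs $O(1)$ products. Division with remainder by a monic polynomial reduces to products of geometrically decreasing sizes $O(n),O(n/2),\dots$, with $O(1)$ of each size [11, Ch. 9]. The substitution $t\mapsto e^{\mu s}t$ takes $O(n)$ operations. The substitution $t\mapsto t+s$ takes one convolution and $O(n)$ further operations [12], since the coefficient of $t^k$ in $\sum_i a_i(t+s)^i$ is

$$\frac1{k!}\sum_{i\ge k}(i!\,a_i)\frac{s^{i-k}}{(i-k)!}.\qquad\blacksquare$$

#### 3.2.2 The main theorem

**Theorem 3.4 ($f$-integration with quasi-rational functions).** *Let $f$ be quasi-rational. Let $\mathcal T$ be a weighted tree such that no denominator $Q(z(x))$ of $f$ vanishes at the distance between two distinct vertices. Given $\mathcal T$ and $\mathbf X$, the $N$ sums*

$$\sum_{v\ne u}f(\mathrm{dist}(u,v))\,\mathbf X[v]$$

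*can be computed exactly and deterministically in time $O(\mathrm{Mul}(N)\log N)$. With the FFT, the time is $O(N\log^2N)$ and the nonscalar cost is $O(N\log N)$.*

When $f(0)$ is defined, adding $f(0)\mathbf X[u]$ gives (1).

*Proof.* For each cluster $C$ of the PortTree and each port $e$ of $C$, with inner end $p$, we compute three objects:

- **(Z)** The polynomial $Z(C,e)=\prod_{u\in C^*}\bigl(t-z(\mathrm{dist}(u,p))\bigr)$.
- **(I)** A summary $\mathrm{In}(C,e)$ of degree at most $r|C^*|$ such that
$$\mathrm{In}(C,e)[x]=\sum_{v\in C^*}\kappa\bigl(x+\mathrm{dist}(p,v)\bigr)\mathbf X[v]$$
for every real $x$ at which all the displayed values of $\kappa$ are defined.
- **(O)** A summary $\mathrm{Out}(C,e)$ of degree less than $|C^*|$ such that, for every $u\in C^*$,
$$\mathrm{Out}(C,e)[\mathrm{dist}(u,p)]=\sum_{v\in\mathrm{Far}(C,e)}\kappa(\mathrm{dist}(u,v))\mathbf X[v].$$

Both (I) and (O) include the assertion that the left side is defined. If $C^*$ is empty, then $Z(C,e)=1$, $\mathrm{Out}(C,e)=(0,0)$, and the identity in (O) is vacuous.

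Below, a non-leaf cluster $C$ has children $A,B$ and cut edge $g=\{a,b\}$, with $a\in A$ and $b\in B$. The ports of $A$ are $g$ and those ports of $C$ whose inner end lies in $A$. Every formula is also applied with $A$ and $B$ exchanged.

**Upward pass.** At a leaf $\{u\}$ with $u$ a terminal, take $\mathrm{In}=(\mathbf X[u]P,Q)$ and $Z=t-z(0)$. At any other leaf, take $\mathrm{In}=(0,1)$ and $Z=1$.

Let $e$ be a port of a non-leaf $C$ with inner end $p\in A$, and let $s=\mathrm{dist}(p,b)$. Set

$$\mathrm{In}(C,e)=\mathrm{In}(A,e)\oplus\sigma_s\mathrm{In}(B,g),$$

and let $Z(C,e)$ be the monic scalar multiple of $Z(A,e)\cdot\bigl(Z(B,g)\circ\ell_{-s}\bigr)$.

For $v\in B$ we have $\mathrm{dist}(p,v)=s+\mathrm{dist}(b,v)$. Lemma 3.3(a,b) therefore gives (I), and the degree bounds add. The roots of $Z(B,g)\circ\ell_{-s}$ are the numbers $\ell_s(z(\mathrm{dist}(v,b)))=z(\mathrm{dist}(v,p))$ for $v\in B^*$. This gives (Z).

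**Downward pass.** The root has no ports, so (O) holds there. Suppose it holds for $C$. For a port $e$ of $C$ with inner end in $A$, set

$$\mathrm{Out}(A,e)=\mathrm{Out}(C,e)\bmod Z(A,e).$$

Since $\mathrm{Far}(A,e)=\mathrm{Far}(C,e)$, Lemma 3.3(c) gives (O) for $(A,e)$.

It remains to treat the port $g$. Let $\mathcal E$ be the set of ports $e$ of $C$ whose inner end $p_e$ lies in $B$. Set

$$\mathrm{Out}(A,g)=\Bigl(\sigma_{\mathrm{dist}(a,b)}\mathrm{In}(B,g)\ \oplus\ \bigoplus_{e\in\mathcal E}\sigma_{\mathrm{dist}(a,p_e)}\mathrm{Out}(C,e)\Bigr)\bmod Z(A,g).\tag{4}$$

Fix $u\in A^*$ and evaluate at $x=\mathrm{dist}(u,a)$. Every path from $u$ to $B$ passes through $a$ and then $b$. Hence:

- The first summand has value $\mathrm{In}(B,g)[\mathrm{dist}(u,b)]=\sum_{v\in B^*}\kappa(\mathrm{dist}(u,v))\mathbf X[v]$, by (I). It is defined because $u\ne v$ in each term.
- The summand of $e\in\mathcal E$ has value $\mathrm{Out}(C,e)[\mathrm{dist}(u,p_e)]$. Since $u\in C^*$, this is defined and equals the corresponding sum over $\mathrm{Far}(C,e)$.

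The set $\mathrm{Far}(A,g)$ is the disjoint union of $B^*$ and the sets $\mathrm{Far}(C,e)$ for $e\in\mathcal E$. Also, $z(x)$ is a root of $Z(A,g)$. Lemma 3.3(a,c) now gives (O) for $(A,g)$.

**Output.** For each terminal $u$, add the values $\mathrm{Out}(\{u\},e)[0]$ over the ports $e$ of $\{u\}$. By (O), the result is $\sum_{v\ne u}\kappa(\mathrm{dist}(u,v))\mathbf X[v]$.

**Cost.** A cluster $C$ has at most four ports. It therefore requires $O(1)$ of the operations analysed in Lemma 3.3, on polynomials of degree $O(r|C|)=O(|C|)$. By (2), the total time is

$$\sum_C O(\mathrm{Mul}(|C|))\le O\!\left(\frac{\mathrm{Mul}(2N)}{2N}\right)\sum_C|C|=O(\mathrm{Mul}(N)\log N).$$

With the FFT, the nonscalar cost is $\sum_CO(|C|)=O(N\log N)$. $\blacksquare$

We now list consequences, all for arbitrary weights.

**Rational functions.** Take $z(x)=x$ and $j=\lambda=0$. The whole tree then costs, up to a constant, what the classical algorithm spends on one $N\times N$ Cauchy matrix. With $f(x)=1/x$ and $\mathbf X=\mathbf 1$, we obtain all harmonic centralities and the inverse geodesic length in time $O(N\log^2N)$.

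**The function $e^{\lambda x}/(x+c)$.** This is a single term (3), so the time is $O(N\log^2N)$. The same holds for any rational function multiplied by exponentials, sines or cosines.

**Rational functions of an exponential.** Taking $z(x)=e^{\mu x}$ gives the same bound for $\tanh$, $\operatorname{sech}$ and the soft threshold $1/(1+e^{\mu(x-c)})$. Imaginary $\mu$ covers rational functions of $\sin x$ and $\cos x$.

**Terms without denominators.** If $P=Q=1$, the dynamic program of [2] works over $\mathbb A$. We recall it for completeness. Root $\mathcal T$, and for a child $c$ of $u$ let $\chi_c=\chi(\mathrm{dist}(u,c))$. Compute

$$D[u]=\mathbf X[u]+\sum_{c}\chi_cD[c]$$

from the leaves up. Then put $Y[\mathrm{root}]=D[\mathrm{root}]$ and compute

$$Y[c]=D[c]+\chi_c\,(Y[u]-\chi_cD[c])$$

from the root down. By induction, $D[u]$ is the sum of $\chi(\mathrm{dist}(u,v))\mathbf X[v]$ over the subtree of $u$, and $Y[u]$ is the same sum over all $v$. The time is $O(N)$.

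## 4 Optimality

We examine three questions, with proofs in Appendices A.2 and A.3.

- **(Q1)** Can the nonscalar cost of RTFI be lowered?
- **(Q2)** Which cordial functions does RTFI cover?
- **(Q3)** Could the logarithm be saved using cordiality alone?

### 4.1 Nonscalar complexity

**Theorem 4.1.** *Let $f$ be a rational function that is not a polynomial. Fix any tree with $N\ge8$ vertices, and regard its edge weights and the field as inputs. Every straight-line program that computes the sums in Theorem 3.4 has nonscalar cost at least $(N/4-1)\log_2(N/4-1)$.*

Together with Theorem 3.4, this shows that the nonscalar complexity is $\Theta(N\log N)$, whatever the shape of the tree.

### 4.2 Smooth cordial functions

Call $f:\mathbb R\to\mathbb R$ *arithmetically $d$-cordial* if, for all $a,b$, the product $[f(x_i+y_j)]\mathbf v$ is computed from $(x,y,\mathbf v)$ by a finite computation tree of depth $O((a+b)\log^d(a+b))$. The computation tree may use real constants, the four arithmetic operations and comparisons.

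**Corollary 4.2.** *If $f\in C^\infty(\mathbb R)$ is arithmetically $d$-cordial, then $f$-integration on any weighted tree takes time $O(N)$ if $d=0$, and $O(\mathrm{Mul}(N)\log N)$ if $d\ge1$.*

The time is thus $O(N\log^dN)$ for every integer $d\ne1$. For $d=1$, our bound equals that of [1] when the FFT is used, and is smaller whenever $\mathrm{Mul}(n)=o(n\log n)$.

### 4.3 Black-box reductions

**Definition 4.3.** A *black-box integrator* for a weighted tree $\mathcal T$ is a straight-line program with input $\mathbf X$. It uses real constants, the operations $+,-,\times$, and *calls*. Call $t$ applies an $a_t\times b_t$ matrix $[f(x_i+y_j)]$ to a vector of earlier values, and has *size* $n_t=a_t+b_t$. The program, including the sequences $x,y$ of each call, may depend arbitrarily on $\mathcal T$, but not on $f$ or $\mathbf X$. It must output $\mathbf M_f\mathbf X$ for every cordial $f$.

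FTFI is such a program, with its leaf matrices read as $1\times1$ calls.

**Theorem 4.4.** *Fix $d\ge0$. Let $\mathcal T$ be an $N$-vertex path whose weights are linearly independent over $\mathbb Q$. Every black-box integrator for $\mathcal T$ satisfies*

$$\sum_t n_t\log_2^dn_t=\Omega(N\log^{d+1}N).$$

The bound allows cancellation between calls and charges nothing for other arithmetic. So an improvement on [1] has to leave this model, as RTFI does by using the form of $f$.

## 5 Conclusion

Separator recursion and multipoint evaluation can share one hierarchy. This saves a logarithmic factor in exact integration with rational and related kernels on weighted trees. For non-polynomial rational kernels the resulting nonscalar cost is optimal, and no black-box reduction achieves the same saving.

## A Theoretical results

### A.1 Proof of Lemma 3.1

Start from the whole vertex set, which has no ports. Split each cluster $C$ with $n=|C|\ge2$ as follows.

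*At most three ports.* Take a centroid $c$ of $C$, so that every component of $C-c$ has at most $n/2$ vertices. There are at most three components, so the largest has at least $(n-1)/3$ vertices. Cut the edge joining it to $c$. Each child has at most $(2n+1)/3\le5n/6$ vertices and at most four ports.

*Four ports.* The outer ends of the ports are distinct, since there are no cycles. The smallest subtree containing them has these four vertices as its leaves, and all its other vertices lie in $C$. Its maximum degree is at most three, so exactly two of its vertices have degree three. Cut an edge on the path between these two. Each side contains two of the leaves, so each child has three ports.

Of any two consecutive splits on a root-to-leaf path, at least one is of the first type. The depth is therefore $O(\log N)$. Each split takes time $O(|C|)$, and clusters of equal depth are disjoint, so the total time is $O(N\log N)$. $\blacksquare$

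### A.2 Proofs of Theorem 4.1 and Corollary 4.2

We use Strassen's degree bound, combined with Bézout's inequality, in the following form [13].

> Suppose rational functions $F_1,\dots,F_a$ on $\mathbb C^m$ are computed with nonscalar cost $L$. Let $\Gamma\subset\mathbb C^{m+a}$ be the Zariski closure of their graph. Then $\deg\Gamma\le2^L$. Consequently, $\Gamma\cap\Lambda$ has at most $2^L$ isolated points for every affine subspace $\Lambda$.

**Lemma A.1.** *Let $f$ be rational and not a polynomial, and let $G_{ik}(x,y)$ be any rational functions. Computing*

$$F_i=\sum_{j=1}^bf(x_i+y_j)\,v_j+\sum_kG_{ik}(x,y)\,\xi_k,\qquad i=1,\dots,a,$$

*from the indeterminates $x,y,v,\xi$ has nonscalar cost at least $a\log_2b$.*

*Proof.* Let $D(x,y)$ be the product of the denominators of all $f(x_i+y_j)$ and $G_{ik}$. Let $\Pi\subset\mathbb C$ be the finite nonempty set of poles of $f$. For generic $y^0\in\mathbb C^b$, the polynomial $D(\cdot,y^0)$ is nonzero and the sets $\Pi-y_j^0$ are pairwise disjoint. Then $h(t)=\sum_jf(t+y_j^0)$ has at least $b$ poles, so its degree is at least $b$. Hence all but finitely many complex numbers have at least $b$ distinct preimages under $h$ in $\mathbb C$.

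The image of $\{D(\cdot,y^0)=0\}$ under the map $x\mapsto(h(x_1),\dots,h(x_a))$, where defined, has dimension less than $a$. So for generic $\gamma\in\mathbb C^a$, the system $h(x_i)=\gamma_i$ has finitely many solutions, at least $b^a$ of them, and all satisfy $D(x,y^0)\ne0$.

Define $\Lambda$ by $y=y^0$, $v=\mathbf 1$, $\xi=0$, and output coordinates equal to $\gamma$. Over the open set $\{D\ne0\}$, the variety $\Gamma$ coincides with the graph of $(F_i)$. Each solution therefore gives an isolated point of $\Gamma\cap\Lambda$, and $b^a\le2^L$. $\blacksquare$

**Proof of Theorem 4.1.** By [1, Lemma 3.1], a tree with $N\ge6$ vertices is the union of two subtrees that share exactly one vertex $p$ and have at least $N/4$ vertices each. Let $A$ and $B$ be their vertex sets with $p$ removed.

Put $x_u=\mathrm{dist}(u,p)$ for $u\in A$, and $y_v=\mathrm{dist}(v,p)$ for $v\in B$. These $N-1$ quantities are related to the edge weights by an invertible linear map, which has no nonscalar cost. The output at $u\in A$ is

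$$\sum_{v\in B}f(x_u+y_v)\mathbf X[v]+\sum_{v\notin B,\ v\ne u}f(\mathrm{dist}(u,v))\mathbf X[v].$$

Lemma A.1 gives the lower bound $|A|\log_2|B|$, and $|A|,|B|\ge N/4-1$. $\blacksquare$

**Proof of Corollary 4.2.** Taking $a=b=1$, $y_1=0$ and $v_1=1$ gives a finite computation tree for $f(x)$. On each branch, the tested quantities and the output are rational functions of $x$. Thus finitely many points divide $\mathbb R$ into open intervals on each of which $f$ is rational.

Near a dividing point $c$, the two adjacent rational functions are bounded on their respective sides, so neither has a pole at $c$. Both have the Taylor series of $f$ at $c$, so they coincide. Hence $f$ is a single rational function without real poles, and Theorem 3.4 applies.

Now let $d=0$ and take $a=b=n$. The branches of the computation tree partition $\mathbb R^{3n}$ into finitely many semialgebraic sets, one of which has nonempty interior. That branch is a straight-line program of length $O(n)$. Its outputs equal $\sum_jf(x_i+y_j)v_j$ on an open set, and hence as rational functions. If $f$ were not a polynomial, Lemma A.1 would force length at least $n\log_2n$, a contradiction for large $n$. So $f$ is a polynomial, and the linear-time recurrence of Sec. 3.2.2 applies. $\blacksquare$

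### A.3 Proof of Theorem 4.4

We first show that, on a generic sumset, a call contributes only rank-one matrices of small total support, plus a sparse error. The *weight* of an outer product $\mathbf a\mathbf b^\top$ is the total number of nonzero entries of $\mathbf a$ and $\mathbf b$.

**Lemma A.2.** *Let $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$ be reals that are linearly independent over $\mathbb Q$. Let $\phi,\psi:\mathbb R\to\mathbb R$ have finite supports $\mathcal X,\mathcal Y$ with $|\mathcal X|+|\mathcal Y|\le m$, where $m\ge1$. Then the matrix*

$$K(i,j)=\sum_{x+y=\alpha_i+\beta_j}\phi(x)\psi(y)$$

*is a sum of outer products of total weight at most $6m$ and a matrix with at most $3m^{11/6}$ nonzero entries.*

*Proof.* Call $(x,y)\in\mathcal X\times\mathcal Y$ an *edge with label $(i,j)$* if $x+y=\alpha_i+\beta_j$. By independence, an edge has only one label. For $s\in\mathbb R$, define *blocks* of two kinds:

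$$\begin{aligned}
B_s&=\bigl(\mathcal X\cap\{\alpha_i+s\}_i\bigr)\times\bigl(\mathcal Y\cap\{\beta_j-s\}_j\bigr),\\
B'_s&=\bigl(\mathcal X\cap\{\beta_j+s\}_j\bigr)\times\bigl(\mathcal Y\cap\{\alpha_i-s\}_i\bigr).
\end{aligned}$$

Blocks consist of edges. An edge $(x,y)$ with label $(i,j)$ lies in exactly one block of each kind, namely $B_{x-\alpha_i}$ and $B'_{x-\beta_j}$. The edges of $B_s$ contribute the outer product $[\phi(\alpha_i+s)\psi(\beta_j-s)]_{i,j}$ to $K$. Its weight is at most the sum of the sizes of the two sides of $B_s$. The same holds for $B'_s$.

Call a block *large* if both its sides have at least $2\sqrt m$ elements. We take the outer products of all large blocks. The error is then supported on the labels of edges lying in no large block or in two.

*Weight of the large blocks.* Two different blocks of the same kind have $\mathcal X$-sides that share at most one point. Indeed, a nonzero real has at most one representation as $\alpha_i-\alpha_{i'}$, and at most one as $\beta_j-\beta_{j'}$. So for any $k$ large blocks of one kind, the total size $\Sigma$ of their $\mathcal X$-sides satisfies

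$$2k\sqrt m\le\Sigma\le m+\binom k2.$$

This fails for $k=\lceil\sqrt m\rceil$. Hence there are fewer than $\sqrt m$ large blocks of each kind, and $\Sigma\le3m/2$. The same applies to the $\mathcal Y$-sides. Two kinds and two sides give total weight at most $6m$.

*Edges in two large blocks.* An edge of $B_s\cap B'_{s'}$ with label $(i,j)$ satisfies $s-s'=\beta_j-\alpha_i$. This determines the label, and then the edge. So at most $m$ edges lie in two large blocks.

*Edges in no large block.* Let $H$ be the set of these edges. Consider four edges $(x,y),(x,y'),(x',y),(x',y')$ with $x\ne x'$ and $y\ne y'$. We claim that $(x',y')$ lies in one of the two blocks containing $(x,y)$.

Let these two edges have labels $(i,j)$ for $(x,y)$ and $(i',j')$ for $(x',y')$. We have

$$(x+y')+(x'+y)=(x+y)+(x'+y').$$

By independence, the label of $(x,y')$ lies in $\{i,i'\}\times\{j,j'\}$. It is not $(i,j)$, as $y\ne y'$, and it is not $(i',j')$, as $x\ne x'$. Two cases remain:

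- If it is $(i,j')$, put $s=x-\alpha_i$. Then $y'=\beta_{j'}-s$ and $x'=\alpha_{i'}+s$, so $(x',y')\in B_s$.
- If it is $(i',j)$, put $s=x-\beta_j$. Then $y'=\alpha_{i'}-s$ and $x'=\beta_{j'}+s$, so $(x',y')\in B'_s$.

This proves the claim.

Now count the quadruples $(x,y,x',y')$ whose four pairs all lie in $H$. Two applications of Cauchy–Schwarz show that there are at least $|H|^4/m^4$. For an upper bound, fix $(x,y)\in H$. At most $m$ choices of $(x',y')$ have $x'=x$ or $y'=y$. By the claim, every other choice lies in one of two blocks that are not large, and each such block has at most $2m^{3/2}$ edges. Thus

$$|H|^4/m^4\le5m^{3/2}|H|,$$

so $|H|\le2m^{11/6}$. The error has at most $2m^{11/6}+m\le3m^{11/6}$ nonzero entries. $\blacksquare$

**Proof of Theorem 4.4.** We may assume $N$ is large. Place the path on the line at $0=p_0<p_1<\dots<p_{N-1}$. The numbers $p_1,\dots,p_{N-1}$ are linearly independent over $\mathbb Q$. Let $n$ be the largest power of two with $2n\le N-1$, and put $\alpha_i=-p_{2i-1}$ and $\beta_j=p_{2j}$ for $1\le i,j\le n$. The number of unordered vertex pairs at distance $\alpha_i+\beta_j$ is

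$$\Delta(i,j)=\begin{cases}1&\text{if }i\le j,\\0&\text{if }i>j.\end{cases}$$

**Step 1: linearization.** The program and its required output involve only finitely many values of $f$. Polynomials are cordial [1] and interpolate any such values. So the program is correct for every function $f$.

Run it with $\mathbf X=\mathbf 1$ and kernel $\varepsilon f$. Let $\mathbf C_t(f)$ be the matrix of call $t$ for the kernel $f$, and let $\psi_t$ be the input of that call in the run with the zero kernel. By induction over the instructions, every computed value is a polynomial in $\varepsilon$ of the form

$$c+\varepsilon\sum_t\phi_t^\top\mathbf C_t(f)\psi_t+O(\varepsilon^2),$$

where $c$ and the vectors $\phi_t$ do not depend on $f$.

Apply this to half the sum of the outputs and compare coefficients of $\varepsilon$. After merging repeated points within each call, we may view $\phi_t,\psi_t$ as functions on $\mathbb R$ whose supports have total size at most $n_t$. We obtain

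$$\frac12\sum_{u,v}f(\mathrm{dist}(u,v))=\sum_t\sum_{x,y}\phi_t(x)\psi_t(y)f(x+y).$$

Taking for $f$ the indicator of the point $\alpha_i+\beta_j$ gives $\Delta=\sum_tK_t$. Here each $K_t$ is as in Lemma A.2, with $m=n_t$.

**Step 2: separating a sparse error.** If $\sum_tn_t>n^{23/22}$, the theorem follows because $\log_2n_t\ge1$. Assume otherwise.

The calls with $n_t<\sqrt n$ contribute at most $\sqrt n\sum_tn_t\le n^{23/12}$ nonzero entries. Apply Lemma A.2 to all other calls. Their errors have at most $3(\sum_tn_t)^{11/6}\le3n^{23/12}$ nonzero entries in total. Therefore

$$\Delta=\sum_s\mathbf a_s\mathbf b_s^\top+E,\qquad\sum_sw_s\le6\sum_{t:\,n_t\ge\sqrt n}n_t,\tag{5}$$

where $w_s$ is the weight of the $s$-th outer product and $E$ has at most $4n^{23/12}$ nonzero entries.

**Step 3: rank at every scale.** Let $q$ be a power of two with $1\le q\le n^{1/12}/32$, and let $h=n/q$. Divide $\{1,\dots,n\}$ into $q$ consecutive intervals of length $h$. Independently and uniformly, choose one row index from the first half of each interval and one column index from the second half. The resulting submatrix of $\Delta$ is triangular with unit diagonal, so it has rank $q$.

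Each row and each column is chosen with probability at most $2/h$, and the rows are independent of the columns. The expected number of nonzero entries of $E$ in the submatrix is therefore at most $16q^2n^{-1/12}\le q/2$. The $s$-th outer product is nonzero on the submatrix with probability at most

$$\min\bigl(1,\ 4\,|\mathrm{supp}\,\mathbf a_s|\,|\mathrm{supp}\,\mathbf b_s|/h^2\bigr)\le\min(1,w_s^2/h^2).$$

Rank is subadditive, so taking expectations gives $q\le q/2+\sum_s\min(1,w_s^2/h^2)$. Multiplying by $h$,

$$\frac n2\le\sum_s\min\!\left(h,\frac{w_s^2}h\right).\tag{6}$$

For any $w\ge0$, the sum of $\min(h,w^2/h)$ over all powers of two $h$ is at most $4w$. There are at least $\frac1{12}\log_2n-5$ admissible values of $q$. Summing (6) over them and using (5),

$$\frac n2\left(\frac{\log_2n}{12}-5\right)\le4\sum_sw_s\le24\sum_{t:\,n_t\ge\sqrt n}n_t.$$

Every call in the last sum has $\log_2n_t\ge\frac12\log_2n$. Since $n=\Theta(N)$, the theorem follows. $\blacksquare$

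## B Limitations

Our bounds concern exact arithmetic. We make no claim about floating-point stability and report no experiments.

Theorem 4.1 treats the weights as inputs, so it does not bound the cost per field after unlimited preprocessing of a fixed tree. For the total number of operations, a gap remains between $\Omega(N\log N)$ and $O(\mathrm{Mul}(N)\log N)$.

Theorem 3.4 does not cover every cordial function; kernels with breakpoints are one exception. It also does not cover exponentiated quadratics, which [1] handles only for rational weights and does not show to be cordial.
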